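# Learning Polynomial Transformations at a Nearly Parametric Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polynomial transformation is the law of $p(x)$, where $x\sim\mathcal N(0,\mathrm{Id}_r)$ and $p:\mathbb R^r\to\mathbb R^d$ has degree at most $\omega$. We study the rate at which such a law can be learned in total variation when $d$ and $\omega$ are fixed, but the seed length $r$ and the coefficients are unrestricted.

Our first result is that $\varepsilon^{-2}\exp(\log^{1-c}(1/\varepsilon))$ samples suffice, where $c=c(d,\omega)>0$. For each fixed $\gamma>0$, we also give a polynomial-time algorithm that uses $\varepsilon^{-2-\gamma}$ samples. Our second result is that a factor of this unusual form is necessary: for a single cubic polynomial, the sample complexity is $\varepsilon^{-2}\exp(\log^{1/2+o(1)}(1/\varepsilon))$.

The main tool is an inverse theorem, with polynomial bounds, for Gaussian polynomials that have a large Fourier coefficient.

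## 1 Introduction

One way to make a generative model more expressive is to lengthen its random seed. Chen, Li, Li and Zhang [CLLZ22] studied the basic case in which the generator is a polynomial map $p:\mathbb R^r\to\mathbb R^d$ of degree $\omega$. They recover smoothed quadratic and low-rank generators when the seed is much shorter than the output. At the other extreme, $d=1$, they show that recovering even a quadratic generator can take $\exp(\Omega(r))$ samples.

Their lower bound exhibits two very different generators whose laws are exponentially close. For a learner who only wants the law, this is encouraging. It suggests that most of the roughly $dr^\omega$ coefficients are invisible. We ask how many remain:

> *At what rate can one learn a polynomial transformation whose seed is arbitrarily long?*

There are two familiar candidates. The class could be essentially parametric, with sample complexity $\varepsilon^{-2}\,\mathrm{polylog}(1/\varepsilon)$. It could also be nonparametric, with sample complexity $\varepsilon^{-2-a}$ for some $a>0$. The second looks more likely, since the densities may have only $1/\omega$ of a derivative, or may not exist at all. We show that for every $\omega\ge3$, neither is correct.

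### 1.1 Our Contributions

Throughout, $d$ and $\omega$ are fixed, $\varepsilon$ is sufficiently small, and $L=\log(1/\varepsilon)$.

**A nearly parametric rate.** Our first result needs no smoothing, rank or non-degeneracy assumption.

**Theorem 1.1.** *There is $c=c(d,\omega)>0$ such that for every $\gamma\in[L^{-c},1/2]$, the $d$-dimensional degree-$\omega$ transformations can be learned to total variation error $\varepsilon$ with $\varepsilon^{-2-\gamma}$ samples, in time $\varepsilon^{-\mathrm{poly}(1/\gamma)}$. In particular, $\varepsilon^{-2}\exp(L^{1-c})$ samples suffice.*

The exponent $2$ is optimal, even for estimating the mean of a Gaussian.

**The price of a long seed.** The remaining factor cannot be made polylogarithmic. For one cubic we determine it up to a factor $\sqrt{\log L}$ in the exponent.

**Theorem 1.2.** *For $d=1$ and $\omega=3$, the optimal sample complexity $n^*$ satisfies*
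$$\varepsilon^{-2}\exp\big(\Omega(\sqrt L)\big)\le n^*\le\varepsilon^{-2}\exp\big(O(\sqrt{L\log L})\big).$$
*The lower bound holds for all $d\ge1$ and $\omega\ge3$.*

**A structure theorem.** Both upper bounds come from the following fact.

**Theorem 1.3** (Informal, see Theorem 7.1). *There is an explicit list of $\exp(\mathrm{poly}(L))$ linear spaces, each of dimension $\varepsilon^{-o(1)}$, with the following property. At frequencies up to $1/\varepsilon$, the characteristic function of any transformation with bounded second moments is $\varepsilon$-close to a member of one of them.*

**Limitations.** We do not obtain polynomial dependence on $d$ or $\omega$, and the efficient algorithm is improper. For $\omega\ge3$ outside the case of Theorem 1.2, we only locate the correct power of $L$ in $[1/2,1-c]$.

## 2 Generative Model and Learning Goal

**Definition 2.1.** A *$d$-dimensional degree-$\omega$ transformation* is the law of $p(x)$, where $x\sim\mathcal N(0,\mathrm{Id}_r)$ for some $r$, and $p_1,\dots,p_d$ are real polynomials of degree at most $\omega$. It is *normalized* if $\mathbb E p_a^2\le1$ for all $a$.

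This includes the homogeneous networks of [CLLZ22]. Our lower bound uses inhomogeneous polynomials.

**Definition 2.2.** An algorithm *learns to error $\varepsilon$* if, given $d,\omega,\varepsilon$ and i.i.d. samples, it outputs with probability at least $0.9$ a sampler for a law within total variation distance $\varepsilon$ of the target. It is not given $r$.

We measure time on a real RAM that can draw random reals and solve polynomial systems of constant size. Some exactness is unavoidable, since the target may be supported on a curve.

If time is ignored, the learner can be made proper by returning any transformation within $\varepsilon$ of its hypothesis. For normalized transformations, a maximal coupling and Hölder's inequality then give Wasserstein error $O(\varepsilon L^{\omega/2})$. So our upper bounds also cover proper density estimation in the sense of [CLLZ22].

## 3 Technical Overview

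Write the required accuracy as $D^{-\ell}$. We can afford factors of $D^{O(1)}$ and $2^{\mathrm{poly}(\ell)}$, and will balance them at the end.

**Large Fourier coefficients force products.** Suppose $F$ has degree $j$ and $|\mathbb Ee^{iF}|\ge D^{-\ell}$. The $j$-th derivative of $e^{iF}$ is a multiple of the leading tensor of $F$, plus products of tensors of lower order. We average this identity over a random sphere of dimension $O(\ell)$. Averaging makes the derivative small, and leaves only $\mathrm{poly}(\ell)$ independent products. Hence $F$ is a short sum of products plus a remainder of norm $D^{O(1)}$.

**One pass per degree.** Regularity lemmas iterate such decompositions until the factors look independent, which leads to enormous bounds. We decompose only a basis of the significant frequencies. We keep the remainders as a slowly varying amplitude, and use Fourier inversion to pass to degree $j-1$. After $\omega$ passes, the characteristic function is an oscillatory integral in $m=\mathrm{poly}(\ell)$ variables.

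**Counting dimensions.** The amplitude still has $D^{O(m)}$ degrees of freedom. However, total derivatives integrate to zero, and only $2^{O(m)}D^{O(d)}$ degrees of freedom survive.

**The lower bound.** A cubic in $k$ variables can have $2^k$ critical values. With many more variables, we can adjust the density near each of them independently, at signal strength $2^{-O(k^2)}$. This is visible at accuracy $\varepsilon$ when $k\approx\sqrt L$.

**Roadmap.** Sections 4 and 5 contain related work and preliminaries. Section 6 proves the inverse theorems, and Section 7 the structure theorem. Section 8 handles singular laws, and Section 9 gives the algorithm. Appendix A proves the lower bound.

## 4 Related Work

**Rates from smoothness.** Non-degenerate polynomial transformations have fractional smoothness that is uniform in $r$ [BKZ18]. Kosov and Zhukova [KZ26] obtain the order $1/(d(\omega-1)+1)$. A histogram or kernel estimator, as in [DLS18], then uses $\widetilde O(\varepsilon^{-2-d(d(\omega-1)+1)})$ samples. For one cubic this is $\widetilde O(\varepsilon^{-5})$. We know of no better published rate that is uniform in $r$.

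**Sums of independent variables.** Sample bounds independent of the number of summands are known for sums of independent discrete variables [DDS12, DKS16]. The latter paper uses sparsity of the Fourier transform. Our characteristic functions can decay very slowly, and low dimension takes the place of sparsity.

**Structure of Gaussian polynomials.** The closest predecessor of Lemma 6.1 is Kane's decomposition lemma [Kan12, Proposition 11], whose hypothesis is that the gradient is often small. Its bounds are iterated exponentials, and the resulting structure theorem has Ackermann-type bounds. See [DS14, DKKLZ24, Jon26] for related decompositions. Kane expects polynomial bounds for his structure theorem. We bypass that theorem and do not settle his conjecture.

**Borrowed ideas.** Over finite fields, bias implies low rank [GT09], with polynomial bounds [Mil19, Jan20]. Averaging over random subspaces goes back to [BV10], and restriction to random spheres appears in [Kan12]. Lemma 6.2 is a Gaussian analogue of the linear bounds for trilinear forms [AKZ21, CM22, Lam24], and adapts an argument of Flanders [Fla62]. Lemma 7.5 adapts Bernstein's dimension count [Ber72]. Lemma 8.2 is close in spirit to the compactness argument of [KZ26], and Lemma 8.3 is standard Malliavin calculus. Bases of maximal determinant are the barycentric spanners of [AK08].

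## 5 Preliminaries

Constants, including those in $O(\cdot)$ and $\mathrm{poly}(\cdot)$, depend only on $d$ and $\omega$. We write $a=b\pm c$ for $|a-b|\le c$. The Euclidean or Frobenius norm is $|\cdot|$. The Gaussian $L^t$ norm is $\|\cdot\|_t$, and $\|\cdot\|=\|\cdot\|_2$.

The parameter $\ell\ge\max(2,d)$ is an integer, and we always assume $D\ge\ell^{C_0}$ for a sufficiently large constant $C_0$.

**Gaussian polynomials.** Let $g_n$ be the level-$n$ Hermite component of $g$. We use the following standard facts.

- If $x,x'$ are $\rho$-correlated, then $\mathbb E\langle g(x),g(x')\rangle=\sum_n\rho^n\|g_n\|^2$. Also, $\|\nabla^jg_n\|\le n^{j/2}\|g_n\|$.
- (Hypercontractivity.) A vector-valued polynomial of degree $q$ satisfies $\|g\|_t\le(t-1)^{q/2}\|g\|$ for $t\ge2$.
- (Carbery–Wright [CW01].) A nonzero real polynomial of degree $q$ satisfies $\Pr[|g|\le t\|g\|]=O(qt^{1/q})$.

**Slow functions.** Call a smooth function $A$ *$Y$-slow* if $|A|\le1$ and $|\partial^\alpha A|\le(Y|\alpha|^{\omega+1})^{|\alpha|}$ for all multi-indices $\alpha\neq0$, where $|\alpha|$ is the order. By the Leibniz rule, the parameters $Y$ add under products. Composing with an $n\times n$ matrix whose entries lie in $[-2,2]$ multiplies $Y$ by at most $2n$.

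In every dimension, write $\square=[-2,2]^n$. Let $\chi$ be the coordinatewise product of a fixed Gevrey-2 cutoff with values in $[0,1]$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. It is $O(1)$-slow in every dimension.

**Fact 5.1.** *Let $E(w)$ be a polynomial of degree $O(1)$ with $\operatorname{Re}E\le0$. Suppose its coefficients are Gaussian polynomials of degree at most $\omega$, whose norms sum to at most $Y\ge1$. Then $\chi(w)\,\mathbb Ee^{E(w)}$ is $O(Y)$-slow. If $E$ is linear in $w$, the factor $\chi$ can be omitted.*

*Proof.* Let $S$ be the sum of the absolute values of the coefficients. On $\square$, or everywhere in the linear case, a $k$-th derivative of $e^E$ is a sum of at most $k^k$ terms of size $O(1+S)^k$. By hypercontractivity, $\mathbb E(1+S)^k\le(O(Y)k^{\omega/2})^k$. ∎

## 6 Inverse Theorems

### 6.1 Arbitrary Degree

**Lemma 6.1.** *Let $F,R$ be real polynomials with $\deg F\le j$ and $\deg R\le\omega$, where $1\le j\le\omega$. Suppose that*
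$$\|F\|\le D^\ell,\qquad\|R\|\le D,\qquad|\mathbb Ee^{i(F+R)}|\ge D^{-\ell}.$$
*Then $F=\sum_lg_lg_l'+R'$ with $O(\ell^\omega)$ products. The $g_l,g_l'$ have degree less than $j$ and norm at most $D^{O(\ell)}$, while $\deg R'\le j$ and $\|R'\|\le D^{O(1)}$.*

*Proof.* **Averaging.** Put $\kappa=2\ell+2\omega$. Let $y\in\mathbb R^r$ and $V\in\mathbb R^{r\times(2\kappa+1)}$ be independent standard Gaussians. For a uniform unit vector $s\in\mathbb R^{2\kappa+1}$, set
$$x(s)=(y+Vs)/\sqrt2,\qquad(\mathcal Ag)(y,V)=\mathbb E_s\,g(x(s)).$$
The vectors $x(s),x(s')$ are standard Gaussians with correlation $(1+s\cdot s')/2$. For independent $s,s'$, this number has law $\mathrm{Beta}(\kappa,\kappa)$. Hence
$$\mathbb E|\mathcal Ag|^2=\sum_nw_n\|g_n\|^2,\qquad w_n=\prod_{t=0}^{\kappa-1}\frac{\kappa+t}{\kappa+n+t}.$$
We have $w_0=1$, $\ 1/2\le w_{n+1}/w_n\le1$, and $w_n\le(2\kappa/n)^\kappa$.

Let $P=F+R$ and $\psi=e^{iP}$. Then $\|\psi\|=1$ and $\mathbb E|\mathcal A\psi|^2\ge D^{-2\ell}$. For $n\ge D^2$ we have $n^\omega w_n\le n^{\omega-\kappa/2}\le D^{-2\ell}$. Splitting the sum at $n=D^2$ gives
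$$\sum_n(n+1)^\omega w_n\|\psi_n\|^2\le O(D^{2\omega})\,\mathbb E|\mathcal A\psi|^2.\tag{1}$$

**The identity.** Let $T=\nabla^jF$, a constant tensor, and let $\odot$ denote the symmetrized tensor product. Differentiating $\nabla\psi=i\psi\nabla P$ a further $j-1$ times gives
$$\psi T=\mathcal E-\sum_{b=1}^{j-1}\tbinom{j-1}{b-1}\nabla^bP\odot\nabla^{j-b}\psi,\qquad\mathcal E=-i\nabla^j\psi-\psi\nabla^jR.\tag{2}$$

For $n\ge1$, Hölder's inequality and hypercontractivity give
$$\|\psi_n\nabla^jR\|\le\|\psi_n\|_{2+2/n}\|\nabla^jR\|_{2n+2}=O(Dn^{\omega/2})\|\psi_n\|.$$
So for every $n\geq 0$, the contribution of $\psi_n$ to $\mathcal E$ has norm $O(D(n+1)^{\omega/2})\|\psi_n\|$. It lies in levels $n-\omega,\dots,n+\omega$, whose weights are at most $2^\omega w_n$. By (1),
$$\mathbb E|\mathcal A\mathcal E|^2\le D^{O(1)}\,\mathbb E|\mathcal A\psi|^2.$$

**A good sphere.** Let $Q=1+\sum_{b=1}^{j-1}\mathcal A(|\nabla^bP|^2+|\nabla^b\psi|^2)$. By hypercontractivity, $\mathbb EQ\le D^{O(\ell)}$. For a large constant $C$, the inequality
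$$D^{-C}|\mathcal A\mathcal E|^2+D^{-C\ell}Q\le|\mathcal A\psi|^2$$
therefore holds in expectation, and hence at some $(y,V)$. Fix such a point. There $0<|\mathcal A\psi|\le1$.

The function $s\mapsto\nabla^bP(x(s))$ is a polynomial of degree at most $\omega$. Expand it as $\sum_\alpha e_\alpha(s)T_{b\alpha}$ in a real orthonormal basis of such polynomials on the sphere. There are $O(\ell^\omega)$ terms. Apply $\mathcal A$ to (2), divide by $\mathcal A\psi$, and take real parts. This yields
$$T=\sum_{b,\alpha}T_{b\alpha}\odot S_{b\alpha}+T',\qquad|T'|\le D^{C/2}.$$
By Cauchy–Schwarz, $|T_{b\alpha}|\le\sqrt Q$ and $|S_{b\alpha}|=O(\sqrt Q/|\mathcal A\psi|)$. Both are at most $D^{O(\ell)}$.

For a symmetric $b$-tensor $S$, let $[S]$ be the level-$b$ Hermite polynomial with leading form $\langle S,x^{\otimes b}\rangle$. Its norm is $\sqrt{b!}\,|S|$. Put $R'=[T']/j!$. Then $F-R'-\sum[T_{b\alpha}][S_{b\alpha}]/j!$ has degree less than $j$ and norm at most $D^{O(\ell)}$. Count it as one more product, with second factor $1$. ∎

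### 6.2 A Linear Bound for Cubics

**Lemma 6.2.** *Suppose $D\ge2^\ell$, $\deg F\le3$ and $|\mathbb Ee^{iF}|\ge D^{-\ell}$. Then there is a subspace $W$ of dimension $O(\ell)$ such that the restriction of $\nabla^3F$ to $W^\perp$ has norm at most $D^{O(1)}$.*

*Proof.* Put $S=\nabla^3F/\sqrt2$, and write $S(y)$ for the matrix $S(y,\cdot,\cdot)$. Let $u(y)=\frac12\log\det(\mathrm{Id}+S(y)^2)$. At most $u(y)/\log D$ singular values of $S(y)$ exceed $D$.

**A Gaussian family of nearly low-rank matrices.** For fixed $y$, the polynomial $F(\frac{x+y}{\sqrt2})-F(\frac{x-y}{\sqrt2})$ is quadratic in $x$, with Hessian $S(y)$. The Gaussian integral in $x$ gives $|\mathbb Ee^{iF}|^2\le\mathbb Ee^{-u(y)/2}$. By Jensen's inequality,
$$Z:=\mathbb E_{y,z}e^{-|S(y)z|^2/2}=\mathbb Ee^{-u(y)}\ge D^{-4\ell}.$$

Reweight the Gaussian law of $(y,z)$ by $e^{-|S(y)z|^2/2}/Z$. The new law is symmetric in $y$ and $z$, and each marginal has relative density $e^{-u}/Z$. Since relative entropy is nonnegative, $u$ has mean at most $\log(1/Z)$ under it. So we can fix $z$ with
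$$u(z)+\mathbb E[u(y)\mid z]\le8\ell\log D.$$
Given $z$, we have $y\sim\mathcal N(0,\Sigma)$ with $\Sigma=(\mathrm{Id}+S(z)^2)^{-1}$. The eigenvectors of $\Sigma$ with eigenvalue below $1/(1+D^2)$ span a space $W_1$ of dimension at most $8\ell$.

**Finding a common subspace.** Let $B,B'$ be independent copies of $S(y)$, with $y\sim\mathcal N(0,\Sigma)$. Define
$$\mathrm{vol}(B)=\prod_a\max(1,\sigma_a(B)/D^2),$$
where the $\sigma_a$ are the singular values. This bounds the absolute determinant of every compression of $B/D^2$.

Let $W_2$ be the span of the eigenvectors of $B$ with singular value above $D^2$. Put $k=\dim W_2$, let $\Pi$ project onto $W_2^\perp$, and set $t=\|\Pi B'\Pi\|_{\rm op}/D^2$.

Let $q_1(\delta)$ be the determinant of the compression of $(B+\delta B')/D^2$ to $W_2$. If $t>0$, choose a unit vector $v\perp W_2$ with $|v^\top B'v|=tD^2$. Let $q_2(\delta)$ be the determinant of the compression to $W_2\oplus\mathbb Rv$, minus $(v^\top Bv/D^2)q_1(\delta)$. Both polynomials have degree at most $k+1$ and are bounded by $2\,\mathrm{vol}(B+\delta B')$. Moreover,
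$$|q_1(0)|=\mathrm{vol}(B),\qquad|q_2'(0)|=t\,\mathrm{vol}(B).$$

For complex $\zeta$ we have $\int_0^1\log|\delta-\zeta|\,d\delta\ge\log(1+|\zeta|)-O(1)$. Factoring $q_1$ and $q_2$ therefore gives
$$\log\max(1,t)+\log\mathrm{vol}(B)\le\int_0^1\log\mathrm{vol}(B+\delta B')\,d\delta+O(k+1).$$
Now $B+\delta B'$ has the law of $\sqrt{1+\delta^2}\,B$, and in expectation only $O(\ell)$ singular values of $B$ exceed $D$. Taking expectations gives $\mathbb E\log\max(1,t)=O(\ell)$.

By Markov's inequality, with probability at least $1/2$ we have $k=O(\ell)$, $\ t\le D^{O(1)}$, and $\log\det(\mathrm{Id}+B'^2)=O(\ell\log D)$. On this event,
$$|\Pi B'\Pi|^2\le(1+t^2D^4)\log\det(\mathrm{Id}+B'^2)\le D^{O(1)}.$$
Fix $B$ for which the event has conditional probability at least $1/2$. Carbery–Wright gives
$$|S(\Sigma^{1/2}\cdot,\Pi\cdot,\Pi\cdot)|^2=\mathbb E|\Pi B'\Pi|^2\le D^{O(1)}.$$
Take $W=W_1+W_2$. ∎

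## 7 Compressing the Characteristic Function

**Theorem 7.1.** *There is a list of $D^{\mathrm{poly}(\ell)}$ complex linear spaces of functions on $\mathbb R^d$, each of dimension at most $K=2^{\mathrm{poly}(\ell)}D^{O(1)}$, with the following property. The characteristic function of every normalized degree-$\omega$ transformation is within $2D^{-\ell}$ of a member of one of them, uniformly on $[-D^\ell,D^\ell]^d$.*

*If $\omega=3$ and $D\ge2^\ell$, one can take $K=\ell^{O(\ell)}D^{O(1)}$.*

**Section overview.** Sections 7.1 and 7.2 approximate the characteristic function by an integral of the following kind. Section 7.3 places such integrals in small linear spaces.

**Definition 7.2.** An *$(m,n)$-model* is a function of $\xi\in\square\subset\mathbb R^d$ of the form
$$N\int_{\mathbb R^m}\int_{\mathbb R^n}A(\Lambda(\xi,u),u,v)\,e^{iH(\xi,u,v)}\,dv\,du,$$
where:

- $\Lambda$ is a real polynomial map and $H$ a real polynomial, both of degree $O(1)$, and $H$ has degree at most $2$ in $v$;
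- $N$ and all coefficients of $\Lambda,H$ have size at most $D^{\mathrm{poly}(\ell)}$;
- $A$ has $\mathrm{poly}(\ell)$ arguments, is $D^{O(1)}$-slow, and is supported in $\square$.

### 7.1 One Pass per Degree

**Proposition 7.3.** *Let $0\le j\le\omega$. Let $f$ and $R$ be lists of at most $\ell$ real polynomials each, with $\deg f_a\le j$, $\|f_a\|\le D^\ell$, $\deg R_a\le\omega$ and $\|R_a\|\le D$. Put $\Psi(\xi,\theta)=\mathbb Ee^{i(\xi\cdot f+\theta\cdot R)}$. Then there are $m,N,U,A,H$ such that for all $\xi,\theta\in\square$,*
$$\Psi(\xi,\theta)=N\int_{\mathbb R^m}A(\lambda,\theta,u)e^{iH(\lambda,u)}du\pm D^{-\ell},\qquad\lambda=U^{-1}\xi.$$
*Here $m\le\mathrm{poly}(\ell)$, the columns of $U$ lie in $\square$, and $H$ is a real polynomial of degree at most $3$. The number $N$, the entries of $U^{-1}$ and the coefficients of $H$ have size at most $D^{\mathrm{poly}(\ell)}$. The function $A$ is $D^{O(1)}$-slow and vanishes unless $(\lambda,u)\in\square$.*

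*Proof.* We induct on $j$. If $j=0$, then $f$ is constant. Take $m=0$, $N=1$, $U=2\,\mathrm{Id}$, $H=2\lambda\cdot f$ and $A=\chi(\lambda)\mathbb Ee^{i\theta\cdot R}$. Now let $j\ge1$.

**Step 1: a basis of significant frequencies.** Let $\Xi$ be the compact set of $\xi\in\square$ such that $|\Psi(\xi,\theta)|\ge D^{-2\ell}$ for some $\theta\in\square$. Taking $\theta=0$ shows that it contains $D^{-\ell-1}$ times each standard basis vector.

Choose $U$ with columns $U^a\in\Xi$ to maximize $|\det U|$. By Cramer's rule, $U^{-1}$ maps $\Xi$ to vectors with entries in $[-1,1]$. So the entries of $U^{-1}$ have size at most $D^{\ell+1}$, and
$$\Psi(\xi,\theta)=\chi(\lambda)\Psi(\xi,\theta)\pm D^{-2\ell}.\tag{3}$$

Apply Lemma 6.1, with $D^2$ in place of $D$, to each $U^a\cdot f$ and the corresponding $\theta\cdot R$. Rescale all the resulting factors to have norm at most $1/D$, and list them as $g=(g_1,\dots,g_k)$, where $k\le\mathrm{poly}(\ell)$. Then
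$$\xi\cdot f=\lambda\cdot B(g)+\lambda\cdot R'.\tag{4}$$
Here $B$ is a quadratic map with coefficients at most $D^{O(\ell)}$, each $g_l$ has degree less than $j$, and $\|R'_a\|\le D^{O(1)}$.

**Step 2: Fourier inversion.** By (3), we may assume $\lambda\in\square$. Let $h(w)=\chi(w)e^{i\lambda\cdot B(w)}$. Hypercontractivity with exponent $6\ell$ shows that $h(g)=e^{i\lambda\cdot B(g)}$ except with probability $D^{-2\ell}$.

By Fact 5.1, $h$ is $D^{O(\ell)}$-slow. Integrating by parts $2k$ times gives $|\hat h(\eta)|\le4^k(Y/|\eta|_\infty)^{2k}$, with $Y=D^{O(\ell)}$. Put $Z=8Y^2D^{2\ell}$. The integral of $|\hat h|$ over $|\eta|_\infty>Z$ is at most $(8Y^2/Z)^k\le D^{-2\ell}$.

Insert $\chi(\eta/Z)$ in the inversion formula for $h(g)$, and put $\eta=Z\zeta$. By (4),
$$\Psi(\xi,\theta)=\Big(\frac Z{2\pi}\Big)^k\iint\chi(w)\chi(\zeta)\,e^{i(\lambda\cdot B(w)-Z\zeta\cdot w)}\,\Psi'(\zeta,(\theta,\lambda))\,dw\,d\zeta\pm2D^{-2\ell},$$
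where $\Psi'$ is defined from the lists $Zg$ and $(R,R')$.

**Step 3: induction.** Apply the case $j-1$ to $\Psi'$, with parameters $D'=D^{O(1)}$ and $\ell'=\mathrm{poly}(\ell)$. Choose them so that its hypotheses hold and $(16Z)^kD'^{-\ell'}\le D^{-2\ell}$. We obtain $N',U',A',H'$. Substitute $\zeta=U'\lambda'$, and set $u=(w,\lambda',u')$ and
$$\begin{aligned}
N&=(Z/2\pi)^k|\det U'|\,N',\\
H&=\lambda\cdot B(w)-Z(U'\lambda')\cdot w+H'(\lambda',u'),\\
A&=\chi(\lambda)\chi(w)\chi(U'\lambda')\,A'(\lambda',(\theta,\lambda),u').
\end{aligned}$$
The columns of $U'$ lie in $\square$, so $A$ is $D^{O(1)}$-slow. The total error is at most $4D^{-2\ell}\le D^{-\ell}$. ∎

### 7.2 Cubics

**Proposition 7.4.** *If $p$ is a normalized cubic map and $D\ge2^\ell$, then $\mathbb Ee^{iD^\ell\xi\cdot p}$ is within $D^{-\ell}$, on $\square$, of an $(m,n)$-model with $m=O(\ell)$.*

*Proof.* Let $f=D^\ell p$. Choose $U$ as in Step 1, with $R$ empty, so that (3) holds. Apply Lemma 6.2, with $D^2$ in place of $D$, to each of the $d$ polynomials $U^a\cdot f$. Let $W$ be the sum of the resulting subspaces, and put $m=\dim W=O(\ell)$.

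Write the seed as $(Du,y)\in W\oplus W^\perp$. Expanding in $u$ gives
$$U^a\cdot f=\sum_{|\alpha|\le3}\tfrac18u^\alpha f'_{a\alpha}(y)+R_a(y),$$
where $\deg f'_{a\alpha}\le2$, $\ \|f'_{a\alpha}\|\le D^{O(\ell)}$ and $\|R_a\|\le D^{O(1)}$.

Insert $\chi(u)$ in the expectation, at a cost of at most $D^{-2\ell}$. For $\lambda,u\in\square$, the vector $\zeta=(\lambda_au^\alpha/8)_{a,\alpha}$ lies in $\square$. The expectation over $y$ is $\mathbb Ee^{i(\zeta\cdot f'+\lambda\cdot R)}$.

Apply Step 1 to $(f',R)$, with $j=2$ and parameters $\mathrm{poly}(\ell)$ and $D^{O(1)}$. With $\lambda'=U'^{-1}\zeta$, we may insert $\chi(\lambda')$ at the same cost, and
$$\zeta\cdot f'=\lambda'\cdot B(g)+\lambda'\cdot R'.$$
Here $g$ consists of $\mathrm{poly}(\ell)$ affine functions of $y$. Let $Dv\in\mathbb R^n$ be the component of $y$ in the span of their gradients, so that $B(g)$ is quadratic in $v$. Insert $\chi(v)$ as well.

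Up to error $4D^{-2\ell}$, we obtain a model with $\Lambda=(\lambda,\lambda')$, $\ H=\lambda'\cdot B(g)$, $\ N=(D/\sqrt{2\pi})^{m+n}$ and
$$A=\chi(\lambda,\lambda',u,v)\;\mathbb E\big[e^{i\lambda\cdot R+i\lambda'\cdot R'-D^2(|u|^2+|v|^2)/2}\bigm|u,v\big].$$
Fact 5.1 shows that $A$ is $D^{O(1)}$-slow. ∎

### 7.3 Counting Dimensions

**Lemma 7.5.** *Let $E(\xi,u,v)$ be a complex polynomial on $\mathbb R^d\times\mathbb R^m\times\mathbb R^n$, of degree at most $q\geq 2$ and of degree at most $2$ in $v$. Suppose $\operatorname{Re}E\le-(|u|^2+|v|^2)/2$. Put $a=q(n+1)$, and let $M\geq 1$ be an integer. Then the functions*
$$\xi\mapsto\iint P\,e^E\,du\,dv,\qquad P\in\mathbb C[\xi,u,v],\quad\deg P\le M,$$
*form a space of dimension at most $21\,a^m(aM+1)^d$.*

*Proof.* Suppose $P_1,\dots,P_K$ give linearly independent functions. Write $w=(u,v)$, and define polynomials $P_{k\beta}=e^{-E}\partial_w^\beta(P_ke^E)$. We claim that they are all linearly independent.

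Suppose $\sum c_{k\beta}P_{k\beta}=0$. Multiply by $e^{E-i\eta\cdot w}$ and integrate by parts:
$$\sum c_{k\beta}(i\eta)^\beta G_k(\eta,\xi)=0,\qquad G_k(\eta,\xi)=\int P_ke^{E-i\eta\cdot w}dw.$$
Let $b$ be the least order $|\beta|$ with a nonzero coefficient. Replace $\eta$ by $t\eta$, divide by $t^b$, and let $t\to0$. The functions $G_k(0,\cdot)$ are independent, so $\sum_{|\beta|=b}c_{k\beta}\eta^\beta=0$ for all $k$ and $\eta$. This contradiction proves the claim.

Now take only those $\beta$ of order at most $M$ in $u$ and at most $nM$ in $v$. Each derivative raises the total degree by at most $q-1$. A $u$-derivative raises the degree in $v$ by at most $2$, and a $v$-derivative raises it by at most $1$. So $P_{k\beta}$ has total degree at most $aM$, and degree at most $(n+3)M$ in $v$. Comparing dimensions,
$$K\binom{M+m}m\binom{nM+n}n\le(aM+1)^d\binom{aM+m}m\binom{(n+3)M+n}n.$$
The two ratios of binomial coefficients are at most $a^m$ and $e^3<21$, respectively. ∎

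**Lemma 7.6.** *There is a list of $D^{\mathrm{poly}(\ell)}$ spaces, each of dimension at most $O(n+1)^mD^{O(1)}$, such that every $(m,n)$-model is within $D^{-\ell}$, on $\square$, of a member of one of them.*

*Proof.* A model is $D^{\mathrm{poly}(\ell)}$-Lipschitz in the coefficients of $\Lambda$ and $H$. At a cost of $D^{-\ell}/2$, round these to a grid with $D^{\mathrm{poly}(\ell)}$ points.

Suppose $A$ has $k$ arguments. Expand it as $\sum c_\alpha h_\alpha$ in the orthonormal Hermite functions on $\mathbb R^k$. These are polynomials times $e^{-|w|^2/2}$, and are eigenfunctions of $\mathcal H=-\Delta+|w|^2$ with eigenvalues $2|\alpha|+k$.

Slowness and the Leibniz rule give $|\mathcal H^tA|\le D^{Ct}$ for all $t\le D$, with $C$ constant. Hence
$$|c_\alpha|\le2^k|\alpha|^{-t/2}\quad\text{for }|\alpha|>D^{2C}.$$
The $b$-th univariate Hermite function is bounded by $1$ and has $L^1$ norm at most $3(b+1)$. So dropping the terms with $|\alpha|>D^{2C}$ changes the model by at most
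$$N\sum_{b>D^{2C}}\big(6(b+1)^2\big)^kb^{-t/2}.$$
This is below $D^{-\ell}/2$ for a suitable $t=\mathrm{poly}(\ell)$.

For each grid point, list the span of the integrals in which $A$ is replaced by $h_\alpha$, for $|\alpha|\le D^{2C}$. Lemma 7.5, with $E=iH-(|\Lambda|^2+|u|^2+|v|^2)/2$, bounds its dimension. ∎

*Proof of Theorem 7.1.* Apply Proposition 7.3 with $f=D^\ell p$ and $R$ empty. It gives a $(\mathrm{poly}(\ell),0)$-model. For cubics, Proposition 7.4 gives an $(O(\ell),\mathrm{poly}(\ell))$-model. Apply Lemma 7.6 for each possible $(m,n)$, and rescale $\xi$. ∎

**Remark 7.7.** Each space is spanned by $D^{\mathrm{poly}(\ell)}$ explicit integrals, and the approximant has coefficients of size at most $D^{\mathrm{poly}(\ell)}$ in them. Riemann sums evaluate these integrals to accuracy $D^{-\mathrm{poly}(\ell)}$ in time $D^{\mathrm{poly}(\ell)}$.

## 8 Handling Singular Laws

Fourier information at bounded frequencies does not control total variation for a law on or near a curve. We therefore use $O(1)$ samples to change coordinates. For a tuple $F$ of polynomials, let $\Gamma(F)$ be the Gram matrix of their gradients.

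**Fact 8.1.** *Suppose a tuple of polynomials of degree at most $q$, on a Euclidean space or a sphere of positive dimension, has differential of rank at most $k$ everywhere. Then it spans a space of dimension at most $2(q+1)^k$.*

*Proof.* We may assume that the maximal rank is $k$. Through a point of rank $k$, choose a $k$-plane, or great $k$-sphere, on whose tangent space the differential is injective. By the constant rank theorem, a linear combination vanishing on it vanishes on an open set, and hence identically. Polynomials of degree at most $q$ on a $k$-plane or $k$-sphere form a space of dimension at most $2(q+1)^k$. ∎

**Lemma 8.2.** *Let $F_1,\dots,F_s$ have degree at most $q$, with $\mathrm{Id}/4\preceq\mathbb EFF^\top\preceq4\,\mathrm{Id}$. If $k\ge1$ and $s>2(q+1)^{k-1}$, then $\sum_{|I|=k}\mathbb E\det\Gamma(F_I)\ge c(s,q,k)>0$.*

*Proof.* Let $Y$ be an $r\times n$ standard Gaussian matrix, where $n>k$ is large in terms of $s$ and $q$. Put $G(t)=F(Yt)$ on the unit sphere. By Markov's inequality, Chebyshev's inequality and hypercontractivity, with probability at least $1/2$,
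$$\mathbb E_t|G(t)|^2\le16s,\qquad\frac1n\sum_{b=1}^nG(e_b)G(e_b)^\top\succeq\mathrm{Id}/8.$$
These conditions define a compact set of linearly independent tuples, and this set does not depend on $r$.

Let $J(G)=\sum_{|I|=k}\mathbb E_t\det\Gamma(G_I)$, using tangential gradients. By Fact 8.1, $J$ is positive on the compact set, so it has a positive minimum there.

For fixed $t$, the tangential Jacobian of $G$ is the Jacobian of $F$ at $Yt$ times an independent $r\times(n-1)$ Gaussian matrix. Thus
$$\mathbb EJ(G)=(n-1)\cdots(n-k)\sum_{|I|=k}\mathbb E\det\Gamma(F_I),$$
and the lemma follows. ∎

Call a pair $(F,g)$ of polynomial tuples *regular* if their lengths and degrees are $O(1)$, all their entries have norm at most $1$, and
$$\|g_a\|=\Omega(1)\ \text{for all }a,\qquad\mathbb E\det\Gamma(F)=\Omega(1).$$

**Lemma 8.3.** *If $(F,g)$ is regular, then adding independent $\mathcal N(0,\sigma^2\mathrm{Id})$ noise to $(F,g)$ changes the law of $(F,\operatorname{sgn}g)$ by $O(\sigma^c)$ in total variation, for a constant $c>0$. In particular, the law of $F$ is absolutely continuous.*

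*Proof.* By Carbery–Wright, the signs change with probability $O(\sigma^c)$. It remains to bound the effect of translating $F$.

Fix a sign pattern $s$, and let $\Delta=\det\Gamma(F)$. Let $\eta$ be a smooth step function, equal to $0$ below $1$ and to $1$ above $2$. For $0<\beta<1$, put
$$Z=\eta(\Delta/\beta)\prod_a\eta(s_ag_a/\beta).$$
By Carbery–Wright, $\mathbb E|Z-\mathbf 1[\operatorname{sgn}g=s]|=O(\beta^{c'})$ for a constant $c'>0$.

Let $W=Z\operatorname{adj}(\Gamma(F))/\Delta$, and let $\mathcal L$ be the Ornstein–Uhlenbeck generator. For a smooth test function $\phi$, Gaussian integration by parts gives
$$\mathbb E[Z\,\partial_a\phi(F)]=-\sum_b\mathbb E\big[\phi(F)\,(\nabla W_{ab}\cdot\nabla F_b+W_{ab}\mathcal LF_b)\big].$$
Since $\Delta\ge\beta$ on the support of $Z$, hypercontractivity bounds the right side by $O(\beta^{-2})\sup|\phi|$. So translating $F$ by $h$ changes the joint law by $O(\beta^{c'}+|h|\beta^{-2})$. Take $\beta=\sigma^{1/3}$ and average over $h$. ∎

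**Lemma 8.4.** *Let $z=p(x)$ be nonconstant. With $O(1)$ samples and time, we can find polynomial maps $\Phi,g$ on $\mathbb R^d$ and a map $\mathrm{Dec}$ such that the following holds with probability at least $0.95$. The pair $(\Phi\circ p,g\circ p)$ is regular, and $\mathrm{Dec}(\Phi(z),\operatorname{sgn}g(z))=z$ almost surely.*

*Proof.* **Estimating norms.** For any constant degree, $O(1)$ samples estimate $\|f\circ p\|$ within a factor $2$ for all polynomials $f$ of that degree, with probability $0.99$. Indeed, apply Chebyshev's inequality and hypercontractivity to the empirical Gram matrix of an orthonormal basis. Polynomials with $f\circ p=0$ vanish on all samples. We first use this for degree $q=2(d+1)!\,\omega^d$.

**The support.** Let $k\geq 1$ be the maximal rank of the Jacobian of $p$. Let $V$ be the common zero set of those $f$ of degree at most $q$ with $f\circ p=0$. The samples determine $V$. For $0\le b\le d$, our choice of $q$ gives
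$$\binom{q+b+1}{b+1}>2(q\omega+1)^b.\tag{5}$$
By Fact 8.1 and (5) with $b=k$, any $k+1$ coordinates of $p$ satisfy a nonzero relation of degree at most $q$. Since $V$ contains the image of $p$, we have $\dim V=k$.

**The coordinates.** Let $f=(f_1,\dots,f_s)$ be an empirically orthonormal basis of the polynomials of degree at most $q$, modulo those that vanish on the image of $p$. Some $k$ coordinates of $p$ are algebraically independent, so $s\ge\binom{q+k}k$. By (5) with $b=k-1$, Lemma 8.2 applies to $f\circ p$.

Let $G$ be a $k\times s$ standard Gaussian matrix. Then $\mathbb E_x\det\Gamma(Gf\circ p)$ is a polynomial in $G$, whose mean is $k!$ times the sum in Lemma 8.2. By Carbery–Wright, with probability $0.98$ it is $\Omega(1)$ while $|G|=O(1)$. Let $\Phi$ be a small constant multiple of $Gf$.

**The branches.** We use standard semialgebraic geometry [BPR06]. Since $\dim V=k$, the points of $\mathbb R^k$ with an infinite $\Phi$-fiber in $V$ form a set of dimension less than $k$. By Lemma 8.3, $\Phi(z)$ avoids it almost surely.

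Finite fibers have $O(1)$ points. By quantifier elimination, the lexicographic position of $z$ in its fiber is determined by the signs of $O(1)$ polynomials of degree $O(1)$. These are computable in $O(1)$ time. Use fresh samples to discard those that vanish on the image of $p$, and to scale the others to have norm in $[1/4,1]$. This gives $g$. The map $\mathrm{Dec}$ returns the indicated point of the fiber, or $0$ if there is none. ∎

## 9 Putting Everything Together

**Proposition 9.1.** *Let $\sigma=\varepsilon^a$ for a constant $a\ge1$, and let $D^\ell=\varepsilon^{-C}$ for a sufficiently large constant $C$. Suppose the bound $K$ of Theorem 7.1 is at most $\varepsilon^{-1/2}$. Then for normalized $p$, the law of $p(x)+\mathcal N(0,\sigma^2\mathrm{Id})$ can be learned to error $\varepsilon/2$ with probability $0.99$. This takes $K^2\,\mathrm{poly}(\ell)\,L/\varepsilon^2$ samples and time $\varepsilon^{-\mathrm{poly}(\ell)}$.*

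*Proof.* **Discretization.** Tile a centered cube of side $\Theta(1/\varepsilon)$ by cells of side $\sigma\varepsilon^2$. Let $\pi$ be the vector of cell probabilities of the smoothed law. The mass outside the cube is $O(\varepsilon^2)$, and the gradient of the density has $L^1$ norm $O(1/\sigma)$. So the histogram of $\pi$ has error $O(\varepsilon^2)$.

Fourier inversion, truncated at frequency $\sigma^{-2}$, expresses $\pi$ up to negligible error as a real-linear function of the characteristic function of $p(x)$. This map has norm $\varepsilon^{-O(1)}$ from the supremum norm to the $1$-norm. Apply it to the spaces of Theorem 7.1. We obtain real spaces $V_h$ of dimension at most $2K$, one of which contains a vector $v^*$ with $|v^*-\pi|_1\le\varepsilon^2$.

To compute these spaces, evaluate their generators as in Remark 7.7 and take a best rank-$2K$ approximation of the resulting matrix. This at most doubles the numerical error in operator norm.

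**Test vectors.** For each pair $h,h'$, regard the vectors $t$ with entries in $[-1,1]$ as functionals on $V_h+V_{h'}$. Choose a basis of these functionals such that no single replacement more than doubles its absolute determinant. This takes polynomial time [AK08]. By Cramer's rule, every $t$ has coefficients at most $2$ in this basis. Hence
$$|v|_1\le8K\max_{t\text{ chosen}}|t\cdot v|\qquad\text{for all }v\in V_h+V_{h'}.\tag{6}$$

**Estimation.** Add the Gaussian noise to the samples. There are $D^{\mathrm{poly}(\ell)}$ chosen vectors in all. By Hoeffding's inequality, the stated number of samples estimates every $t\cdot\pi$ within $\varepsilon/(100K)$.

Use linear programming to find some $h$ and $v\in V_h$ that match all estimates within $\varepsilon/(50K)$. The vector $v^*$ is feasible, and (6) gives $|v-v^*|_1\le\varepsilon/3$. Output the histogram of the normalized positive part of $v$. ∎

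*Proof of Theorem 1.1.* A constant $p$ is recognized from two samples. Otherwise, apply Lemma 8.4. Then $(\Phi(z),g(z))$ is a normalized transformation of dimension and degree $O(1)$. Learn its smoothed law by Proposition 9.1, take signs, and apply $\mathrm{Dec}$. By Lemma 8.3, the total error is at most $\varepsilon$ if $a$ is a large enough constant.

Take $\ell=\lceil C'/\gamma\rceil$ for a large constant $C'$, so that $\log D=\Theta(L/\ell)$. If $c$ is small enough, then $\gamma\ge L^{-c}$ implies $\mathrm{poly}(\ell)\le L/\ell$. So $D\ge\ell^{C_0}$ and $K=\exp(O(L/\ell))$. The number of samples is $\varepsilon^{-2}\exp(O(L/\ell))\le\varepsilon^{-2-\gamma}$. ∎

*Proof of the upper bound in Theorem 1.2.* When $d=1$, we can take $g$ empty and $\Phi$ affine. Subtract the empirical mean of $O(1)$ samples, and divide by twice their standard deviation. By the norm estimate in Lemma 8.4, the result is a normalized cubic of variance $\Omega(1)$. It is regular by the Gaussian Poincaré inequality.

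Now argue as above with $\ell=\lceil\sqrt{L/\log L}\rceil$. Then $D\ge2^\ell$, and the cubic case of Theorem 7.1 gives $\log K=O(\ell\log\ell+L/\ell)=O(\sqrt{L\log L})$. ∎

## Appendix A: Information-Theoretic Lower Bound

We prove the lower bound in Theorem 1.2 for $d=1$ and $\omega=3$. The other cases follow by padding with zeros. Norms of functions on $\mathbb R$ are now taken with respect to Lebesgue measure, and $\hat f(\tau)=\int f(z)e^{i\tau z}dz$.

### A.1 The Instance

Let $k$ be large. Put $K=2^k$, $T=k^2K$, $M=k^5$ and $\delta=K^{-B}$, for a large constant $B$. Take independent standard Gaussians $x_1,\dots,x_k$, $\ g_0,\dots,g_4$, and $y_{S,0},\dots,y_{S,k}$ for each $S\subseteq[k]$. With $w_l=1+2^{-l}$ and $\theta\in\mathbb R^K$, define
$$P=\sum_{l=1}^kw_l(x_l^3-3x_l),\qquad G=\sum_S\sum_{l=1}^kx_l^{\mathbf 1[l\in S]}y_{S,l-1}y_{S,l},\qquad b_\theta=\sum_S\theta_Sy_{S,0}y_{S,k}.$$
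Thus $G$ has one path of $k$ edges for each $S$, and $b_\theta$ closes these paths into cycles.

Put $X_\theta=P+\delta G+b_\theta+g_0/T$. Let $\rho_\theta$ be the density of the cubic $X_\theta+M(g_1g_2+g_3g_4)$. The last term has the Laplace density $e^{-|z|/M}/(2M)$.

The linearization $f_\theta$ of $\rho_\theta-\rho_0$ is given by
$$\hat f_\theta(\tau)=\frac{i\tau\,e^{-\tau^2/2T^2}}{1+M^2\tau^2}\sum_S\theta_SJ_S(\tau),\qquad J_S(\tau)=\mathbb E\big[y_{S,0}y_{S,k}\,e^{i\tau(P+\delta G)}\big].$$
Since $\mathbb Eb_\theta^2=|\theta|^2$, Taylor's theorem gives
$$|\hat f_\theta(\tau)|\le|\theta||\tau|e^{-\tau^2/2T^2},\qquad\|\rho_\theta-\rho_0-f_\theta\|_q=O(T|\theta|^2)\quad(2\le q\le\infty).\tag{7}$$

### A.2 Every Direction Is Visible

**Lemma A.1.** *There is a constant $C$ such that $\|f_\theta\|_2\ge2^{-Ck^2}|\theta|$ for all $\theta$.*

*Proof.* Let $I_b(\tau)=\mathbb E[x^be^{i\tau(x^3-3x)}]$ for $\tau\ge1$. For $b\in\{0,1\}$, stationary phase at $x=\pm1$ gives
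$$I_b(\tau)=c_0\tau^{-1/2}\Big(\sum_{s=\pm1}s^be^{-is(2\tau-\pi/4)}+O(1/\tau)\Big),\qquad c_0>0.\tag{8}$$
By van der Corput's lemma, $e^{i\tau(x^3-3x)}$ has integral $O(\tau^{-1/2})$ over any interval. Integrating by parts against $x^be^{-x^2/2}$ gives $|I_b(\tau)|=O(b^{b/2}\tau^{-1/2})$ for all $b\geq 0$, with $0^0=1$.

Fix $\tau\in[T,T+\pi K]$, and put $Z=(i\tau\delta)^k\prod_lc_0(w_l\tau)^{-1/2}$. In $J_S$, expand $e^{i\tau\delta G}$ through order $2k-1$. A monomial survives the expectation over $y$ only if it uses every edge of path $S$ an odd number of times. So orders below $k$ contribute nothing.

*Order $k$* contributes $(i\tau\delta)^k\prod_lI_{\mathbf 1[l\in S]}(w_l\tau)$.

*Order $k+t$, for $1\le t<k$.* There are at most $(kK)^t$ choices of extra edges. For each, the expectation over $y$ is at most $(2t+1)^t$. The expectation over $x$ has size at most $2^{O(k)}\tau^{-k/2}(t+1)^t$. If $B$ is large enough, these orders contribute at most
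$$2^{O(k)}|Z|\sum_{t\ge1}\big(\tau\delta kK(2k+1)^2\big)^t=o(|Z|).$$

*The remainder.* Since $\mathbb EG^2=kK$, hypercontractivity bounds it by $(\tau\delta)^{2k}(64k^4K)^k=o(|Z|)$.

Multiplying the estimates (8) introduces an error $O(kK/T)|Z|=o(|Z|)$. So, uniformly in $S$ and $\tau$,
$$J_S(\tau)/Z=\sum_{s\in\{\pm1\}^k}\Big(\prod_{l\in S}s_l\Big)e^{i\pi\sum_ls_l/4}\,e^{-2i\tau\,w\cdot s}+o(1).$$

The frequencies $2w\cdot s$ are multiples of $2/K$, and they are distinct. Indeed, $\sum_ls_l$ has fixed parity, while $\sum_ls_l2^{-l}$ lies in $(-1,1)$ and determines $s$. So the exponentials are orthogonal on $[T,T+\pi K]$.

By orthogonality of the characters $\prod_{l\in S}s_l$, the main term of $\sum_S\theta_SJ_S/Z$ has root mean square $\sqrt K|\theta|$ on this interval. The error is $o(\sqrt K|\theta|)$. Both $|Z|$ and the prefactor of $\hat f_\theta$ have size at least $2^{-O(k^2)}$ there. Plancherel's theorem completes the proof. ∎

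### A.3 Proof of the Lower Bound

Choose $k=\lfloor c_1\sqrt L\rfloor$, with $c_1$ small enough that $\varepsilon\le2^{-3Ck^2}$.

**A packing.** Split the Fourier integral for $f_\theta$ at a large constant times $kT$. By (7) and Lemma A.1, the tail is at most $\|f_\theta\|_2$. Cauchy–Schwarz on the rest gives
$$\|f_\theta\|_\infty^2=O(k^3K)\,\|f_\theta\|_2^2.$$
So an orthonormal basis $e_1,\dots,e_K$ of the space $\{f_\theta\}$ satisfies $\sum_je_j^2=O(k^3K)$ pointwise. For uniform signs $s\in\{\pm1\}^K$,
$$\mathbb E\Big\|\sum_js_je_j\Big\|_4^4\le3\int\Big(\sum_je_j^2\Big)^2=O(k^3K^2).$$
At least half of all $s$ satisfy twice this bound. Among them, greedily choose $e^{\Omega(K)}$ vectors at pairwise Hamming distance at least $K/4$.

Put $\eta=C_1\varepsilon k^{3/2}/\sqrt K$ for a large constant $C_1$, and define $\theta(s)$ by $f_{\theta(s)}=\eta\sum_js_je_j$. By Lemma A.1, $|\theta(s)|\le2^{Ck^2}\eta\sqrt K$. So the error in (7) is $o(\eta)$.

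The difference $\phi$ of any two of the chosen densities therefore has $\|\phi\|_2=\Omega(\eta\sqrt K)$ and $\|\phi\|_4=O(\eta k^{3/4}\sqrt K)$. By Hölder's inequality,
$$\|\phi\|_1\ge\|\phi\|_2^3/\|\phi\|_4^2=\Omega(\eta\sqrt K/k^{3/2})>4\varepsilon.$$
Hence a successful learner identifies $s$.

**Information per sample.** We have $\mathbb EX_\theta^2=O(k)$ for $|\theta|\le1$. Hypercontractivity gives $\Pr[|X_\theta|>M]\le\beta=e^{-\Omega(k^3)}$.

Let $\tilde\rho_\theta$ be the density obtained by clipping $X_\theta$ to $[-M,M]$ before adding the Laplace variable. It is within $2\beta$ of $\rho_\theta$ in both $L^1$ and $L^2$. On $[-M,M]$ we have $\tilde\rho_0=\Omega(1/M)$. On each remaining half-line, every $\tilde\rho_\theta$ is a multiple of $e^{-|z|/M}$. Therefore
$$\int\frac{(\tilde\rho_{\theta(s)}-\tilde\rho_0)^2}{\tilde\rho_0}=O(M)\,\|\tilde\rho_{\theta(s)}-\tilde\rho_0\|_2^2=O(M\eta^2K)=O(k^8\varepsilon^2).$$
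This also bounds the relative entropy.

Suppose a learner uses $n\le K/\varepsilon^2$ samples. Then $n\beta=o(1)$, so it still identifies $s$ with probability $0.8$ from clipped samples. Fano's inequality gives $nk^8\varepsilon^2=\Omega(K)$. Thus every learner needs
$$n=\Omega\big(2^k/(k^8\varepsilon^2)\big)=\varepsilon^{-2}\exp\big(\Omega(\sqrt L)\big)$$
samples. ∎
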